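# Entropy of Confidence-Based Remasking Beyond Independent Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion language models (DLMs) are often decoded by sampling every masked position and keeping the most confident tokens. Zhang et al. (2026) proved that this cannot increase entropy when the tokens of the data are independent. We remove the independence assumption. We define a coefficient $\rho$ of the data distribution and prove that low-confidence remasking reduces both entropy and cross-entropy, by an explicit amount, whenever $\rho\le1$. The constant $1$ is optimal, and the condition is necessary and sufficient for entropy reduction under all decoders that favor probable tokens. It holds for every Pólya urn, for every symmetric binary Markov chain, and under a weak-dependence condition that involves neither sequence length nor vocabulary size. For arbitrary data, we determine the worst case as a function of the data entropy, in the limit of long sequences and blocks. Below two bits, the output reaches less than half of the maximum entropy rate. Above two bits, it can reach the full rate.

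## 1 Introduction

Diffusion language models (DLMs) write text by filling in masked positions (Austin et al., 2021; Nie et al., 2025). A remasking strategy decides which predictions to keep, and this choice changes the distribution of the text. Zhang et al. (2026) traced the low entropy of DLM outputs to confidence-based strategies. For an optimally trained model that targets one token per step, they proved
$$\mathcal H(p_{\rm con})\le \mathcal H(p)\qquad\text{if}\quad p(x)=\prod_{i=1}^L p^i(x^i),$$
where $p$ is the data distribution and $p_{\rm con}$ is the generation distribution. They left the relaxation of their assumptions to future work. Han (2026) allowed several tokens per step, again for product distributions.

Under a product distribution, however, the model ignores its context. Once context matters, a confident token may lead to a less certain continuation. For example, let $p$ give the strings $00,01,10$ probabilities $0.2,0.4,0.4$. Low-confidence remasking with random tie-breaking outputs them with probabilities $0.28,0.36,0.36$, so entropy increases.

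We study the balance between the surprisal that a confident token saves and the uncertainty that it leaves behind. Our contributions are:

- **An exact criterion.** We replace independence by a condition $\rho(p)\le1$, prove a quantitative entropy reduction under it, and give a converse (§4.1).
- **Dependent families.** We verify the condition for weakly dependent data and for two strongly dependent families. We also treat every parallel schedule. The earlier entropy inequalities are the case of zero dependence (§4.2, §4.3).
- **Matching limits.** We show that the threshold on $\rho$ is optimal for low-confidence remasking itself. Without any assumption, we find the largest possible output entropy rate, which jumps at two bits of data entropy (§5).

## 2 Related work

**Bias of confidence-based decoding.** Zhang et al. (2026) and Han (2026) are the closest works. Both use majorization at each position of a product distribution. Jeon et al. (2026) compute how strongly non-top tokens are suppressed in two models: identically distributed independent tokens, and sequences that differ at every position. Our worst-case construction chains copies of their second model. Che et al. (2026) compute the change in token odds when predictions do not depend on other commitments, and Hayakawa et al. (2026) identify an implicit temperature in the MaskGIT sampler. Fang et al. (2026) bound the output entropy when every committed position is nearly deterministic. Their bound does not compare it with the data entropy.

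**Token entropy and sequence entropy.** Truncation and low temperature reduce the entropy of a single prediction (Nadeem et al., 2020). Mattei and Loureiro (2026) show by example that autoregressive sequence entropy need not be monotone in temperature. The entropy of the continuation is also central to entropy calibration (Braverman et al., 2020; Cao et al., 2025).

**Proof techniques.** Our telescoping identity is a form of the performance difference lemma (Kakade and Langford, 2002). The weak-dependence argument adapts the contraction of Dobrushin (1968) and the covariance estimate of Föllmer (1982). The two-bit bound uses the binary entropy inequality behind Hellman and Raviv (1970). We prove the forms that we need.

## 3 Preliminaries

### 3.1 Diffusion language models

Let $p$ be a distribution on $\mathcal V^L$, with $\mathcal V$ finite and any prompt absorbed into $p$. Superscripts index positions and logarithms are natural. We write $\mathcal H(p)$ for the entropy of the whole sequence and $h_b$ for binary entropy. The cross-entropy $\mathcal H(p',p)=-\mathbb E_{p'}\log p$ is at least $\mathcal H(p')$.

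A *state* $s$ is an assignment of tokens to some positions that has positive probability. At a masked position $i$, an optimally trained DLM predicts $q_{s,i}=p(X^i=\cdot\mid s)$. We assume such a model throughout, so sequential decoding samples $p$.

Blocks of length $B$ are decoded from left to right with a target of $N$ steps each, where $N\mid B$ and $B\mid L$. At each step, the masked positions of the current block independently propose tokens from their predictions. The *confidence* of a proposal is its predicted probability.

- **Low-confidence remasking** (Chang et al., 2022; Nie et al., 2025) commits the $k=B/N$ most confident proposals, or all of them if fewer remain. Its output law is $p_{\rm lcr}$.
- **Dynamic low-confidence remasking** also commits every proposal with confidence above $\tau$. Its output law is $p_{\rm con}$, which equals $p_{\rm lcr}$ when $\tau=1$.

Ties are broken by an order on positions that is independent of the proposals. Unless stated otherwise, $N=B$, as in Zhang et al. (2026).

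### 3.2 Metrics for dependence

Fix a state $s$ and a masked position $i$, and let $q=q_{s,i}$. A token $v$ in the support of $q$ has a *surprisal* and a *residual entropy*,
$$S(v)=-\log q(v),\qquad R(v)=\mathcal H\big(p(\cdot\mid s,X^i=v)\big).$$
A *head* of $q$ is a nonempty subset $A$ of its support with $q(u)\ge q(v)$ for all $u\in A$ and $v\notin A$. It is *proper* if $q(A)<1$. For a proper head, put $D_AF=\mathbb E_q[F\mid A^c]-\mathbb E_q[F\mid A]$, and otherwise put $D_AF=0$. Then $D_AS\ge0$ and
$$\mathbb E_qF-\mathbb E_q[F\mid A]=q(A^c)\,D_AF. \tag{1}$$

- **Steering ratio.** The quantity $D_AS$ is the surprisal saved by a head token, and $-D_AR$ is the extra entropy that it leaves. With $\inf\emptyset=\infty$, define
$$\rho(p)=\inf\{r\ge0:\ -D_AR\le r\,D_AS\ \text{ for all }s,i,A\}. \tag{2}$$
For a product distribution, $R$ is constant and $\rho=0$.

- **Interaction strength.** Suppose the support of $p$ is a product set. Let $\operatorname{osc}_jF$ be the largest change in $F$ caused by changing coordinate $j$ within the support. Define
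$$C_{ij}=\max_{u,v}\ \operatorname{osc}_j\log\frac{p(X^i=u\mid x^{-i})}{p(X^i=v\mid x^{-i})},\qquad \alpha=\max_i\sum_{j\ne i}C_{ij}.$$
For other supports, set $\alpha=\infty$. Product distributions are exactly those with $\alpha=0$.

- **Surprisal spread.** Let $\sigma(q)=\min_c\mathbb E_q|S-c|$ and $\bar\sigma=\max_{s,i}\sigma(q_{s,i})$. Let $\Delta$ be the minimum of $D_AS$ over all $s,i$ and proper heads. If $c$ separates the values of $S$ on a proper head from the other values, then
$$D_AS=\mathbb E_q\big[|S-c|\mid A\big]+\mathbb E_q\big[|S-c|\mid A^c\big]\ge\sigma(q). \tag{3}$$

## 4 Entropy reduction for dependent data

### 4.1 An exact criterion

Given the losing proposals, the winning token is distributed as its prediction restricted to a head. This suggests a general class. A *head decoder* reveals one position at a time: it chooses a masked position $i$ and a head $A$, using the past and any auxiliary randomness, and then samples from $q_{s,i}(\cdot\mid A)$. Low-confidence remasking is a head decoder, as are top-$k$ and nucleus sampling in any order.

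If step $t$ has prediction $q_t$ and reveals $v_t$, define the *confidence gain*
$$\Gamma=\mathbb E\sum_{t=1}^L\big[\mathcal H(q_t)+\log q_t(v_t)\big].$$
It is nonnegative by Eq.(1). For low-confidence remasking, it can be estimated from decoding runs.

**Theorem 1 (Informal).** *If $\rho(p)\le1$, then for every block length,*
$$\mathcal H(p_{\rm lcr})\le\mathcal H(p_{\rm lcr},p)\le\mathcal H(p)-(1-\rho(p))\,\Gamma.$$
*The same holds for every head decoder, including dynamic remasking with a high enough threshold. If $\rho(p)>1$, some head decoder increases entropy.*

The second inequality is the cross-entropy comparison that Zhang et al. (2026, §5.2) tested experimentally. Appendix A.2 gives the precise statement and its proof.

### 4.2 Distributions that satisfy the criterion

**Theorem 2 (Informal).** *The condition $\rho\le1$ holds if $\alpha\le1$ and $2\alpha\bar\sigma\le\Delta$. It also holds for every Pólya urn and every symmetric binary Markov chain, however strong their dependence.*

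The first condition makes no reference to $L$, $B$ or $|\mathcal V|$. For instance, suppose all positions share a marginal $\pi$ with $\sigma(\pi)\ge1$, as Zipf's law on a large vocabulary does. Then $\alpha\le1/5$ implies $\rho\le3/4$. Pólya urns, a standard model of word burstiness (Madsen et al., 2005), have $\rho=0$ even though their correlations do not decay with distance. See Appendix A.3.

### 4.3 Parallel schedules

Parallel commitment adds a second source of entropy. When $L=B=2$ and $N=1$, the output is the product of the marginals, so any dependence increases entropy. A bound for all schedules therefore needs an error term.

**Theorem 3 (Informal).** *For $\alpha\le1$, every schedule and threshold increases entropy by at most $O(\alpha(1+\bar\sigma))$ per token. If all positions share a marginal $\pi$, then up to an error of this order, low-confidence remasking reduces entropy by at least $e^{-2\alpha}(1-1/N)\sigma(\pi)/2$ per token.*

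At $\alpha=0$, this recovers the entropy inequalities of Zhang et al. (2026) and Han (2026). Appendix A.4 proves a finer bound.

## 5 Analyses of entropy increase

**The thresholds are sharp.** The converse in Theorem 1 chooses a decoder to suit the data. The constant $1$ cannot be improved even if the decoder is fixed.

**Theorem 4 (Informal).** *For every $B\ge2$, low-confidence remasking increases entropy on some distributions with $\rho$ arbitrarily close to $1$ and $\alpha$ arbitrarily close to $0$. The condition $2\alpha\bar\sigma\le\Delta$ is optimal up to an absolute constant.*

Thus a bound on $\alpha$ alone cannot replace independence. See Appendix B.1.

**The worst case has a threshold at two bits.** A decoder that keeps choosing the likelier token can reach a context that is very rare under the data. The text following that context may be uniformly random while contributing almost nothing to $\mathcal H(p)$. To quantify this, define
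$$\Phi(h)=\begin{cases}\text{the unique }\phi\in[0,\tfrac12)\text{ with }h_b(\phi)+\phi\log4=h,& h<\log4,\\ 1,&h\ge\log4.\end{cases}$$

**Theorem 5 (Informal).** *If $\mathcal H(p)\le h$ for a fixed $h$, then*
$$\mathcal H(p_{\rm lcr})\le(\Phi(h)+o(1))\,L\log|\mathcal V|\qquad(L\to\infty).$$
*For $h\ne\log4$, this bound is attained as the block length grows. Already at $B=2$, every $h>0$ permits output entropy linear in $L$.*

Here $h$ bounds the entropy of the entire sequence. In particular, no inequality $\mathcal H(p_{\rm lcr})\le F(\mathcal H(p))+o(L)$ with $F$ nondecreasing holds for all data. See Appendix B.2.

## 6 Conclusion and discussion

Favoring confident tokens always saves surprisal at the current step. Whether it lowers the entropy of the text depends on where those tokens lead. The steering ratio compares the two effects, and its critical value is $1$. Below that value, a fraction $1-\rho$ of the confidence gain is a guaranteed reduction in sequence entropy. Without such a condition, an exact model of data with just over two bits of entropy can generate text of nearly maximal entropy.

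## 7 Limitation and future work

We assume that the predictions are the conditionals of one joint distribution. The ratio $\rho$ is a worst case over states, and we have not estimated it for natural language. The criterion is exact for the class of head decoders, but a particular decoder may still reduce entropy when $\rho>1$. We do not determine the limit in Theorem 5 at $h=\log4$.

## References

- J. Austin, D. Johnson, J. Ho, D. Tarlow, R. van den Berg. Structured denoising diffusion models in discrete state-spaces. NeurIPS, 2021.
- M. Braverman, X. Chen, S. Kakade, K. Narasimhan, C. Zhang, Y. Zhang. Calibration, entropy rates, and memory in language models. ICML, 2020.
- S. Cao, G. Valiant, P. Liang. On the entropy calibration of language models. arXiv:2511.11966, 2025.
- H. Chang, H. Zhang, L. Jiang, C. Liu, W. Freeman. MaskGIT: Masked generative image transformer. CVPR, 2022.
- X. Che, F. Haque, D. Xu, X. Niu, H. Zhang. Who gets unmasked? Sampler-induced bias in diffusion language models. arXiv:2610.24795, 2026.
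- R. Dobrushin. The description of a random field by means of conditional probabilities and conditions of its regularity. Theory Probab. Appl. 13, 1968.
- L. Fang et al. Locally confident, globally stuck: The quality-exploration dilemma in diffusion language models. arXiv:2604.00375, 2026.
- H. Föllmer. A covariance estimate for Gibbs measures. J. Funct. Anal. 46, 1982.
- Z. Han. Sampler drift and learning error in self-distilled masked diffusion language models. arXiv:2611.39463, 2026.
- S. Hayakawa, Y. Takida, M. Imaizumi, H. Wakaki, Y. Mitsufuji. Demystifying MaskGIT sampler and beyond: Adaptive order selection in masked diffusion. TMLR, 2026.
- M. Hellman, J. Raviv. Probability of error, equivocation, and the Chernoff bound. IEEE Trans. Inf. Theory 16, 1970.
- M. Jeon, D. Jeon, B. Kim, M. Kim, A. No. Low-confidence remasking traps flexibility: Realizing arbitrary-order potential for diverse rollouts in diffusion LLMs. arXiv:2609.34509, 2026.
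- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- R. Madsen, D. Kauchak, C. Elkan. Modeling word burstiness using the Dirichlet distribution. ICML, 2005.
- P.-A. Mattei, B. Loureiro. The well-tempered classifier: Some elementary properties of temperature scaling. arXiv:2602.14862, 2026.
- M. Nadeem, T. He, K. Cho, J. Glass. A systematic characterization of sampling algorithms for open-ended language generation. arXiv:2009.07243, 2020.
- S. Nie et al. Large language diffusion models. arXiv:2502.09992, 2025.
- C. Wu et al. Fast-dLLM: Training-free acceleration of diffusion LLM by enabling KV cache and parallel decoding. arXiv:2505.22618, 2025.
- Z. Zhang, C. Liang, X. Chen, M. Gu, M. Luo, J. Zhang, T. He. Differences in text generated by diffusion and autoregressive language models. arXiv:2605.12522, 2026.

## A Proofs of entropy reduction

Throughout the appendices, $f=-\log p$ on the support of $p$.

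### A.1 Two lemmas

We first record a fact about two distributions $q,q'$ with the same support. If $\log(q/q')$ has oscillation at most $c$, then
$$e^{-c}\le q/q'\le e^{c},\qquad \operatorname{TV}(q,q')\le c/4. \tag{4}$$
The first bound holds because the range of $\log(q/q')$ straddles zero. For the second, let $q_t\propto q^tq'^{\,1-t}$. For any event $E$, Cauchy–Schwarz gives
$$\Big|\frac d{dt}q_t(E)\Big|=\big|\operatorname{Cov}_{q_t}(\mathbf 1_E,\log(q/q'))\big|\le\frac12\cdot\frac c2.$$

**Lemma 1.** *Suppose $\alpha<\infty$. If $q,q'$ are predictions at the same position in two states, then $\log(q/q')$ has oscillation at most $\alpha$.*

*Proof.* Fix tokens $u,v$ at position $i$. Changing one coordinate at a time shows that the ratios $p(u\mid x^{-i})/p(v\mid x^{-i})$ lie within a factor $e^\alpha$ of each other. Both $q(u)/q(v)$ and $q'(u)/q'(v)$ are weighted averages of these ratios. ∎

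Call $\tau\ge1/2$ *safe* if the following holds in every state. Whenever tokens at several masked positions of one block all have confidence above $\tau$, and they are revealed from left to right, each is a most probable token when its turn comes.

**Lemma 2.**

1. *For any $k$ and $\tau$, condition a step on the past, the tie order, the committed set $T$ and the rejected proposals. The committed tokens are then independent, with laws $q_{s,i}(\cdot\mid A_i)$ for heads $A_i$.*
2. *If $k=1$ and $\tau$ is safe, then $p_{\rm con}$ is the output law of a head decoder.*
3. *A threshold is safe if $\tau\ge B/(B+1)$ or $\tau\ge1/(1+e^{-\alpha})$.*

*Proof.* (1) Fix rejected proposals that are consistent with $T$. If $|T|\le k$, the committed set is $T$ exactly when each proposal in $T$ outranks all rejected ones. If $|T|>k$, it is $T$ exactly when each proposal in $T$ has confidence above $\tau$. In both cases, each proposal in $T$ is separately restricted to a head. The claim follows from the independence of the proposals.

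(2) Draw the conditioning variables of part 1 first. If $|T|=1$, the remaining draw is a step of a head decoder. If $|T|>1$, each $A_i$ is a single token, because $\tau\ge1/2$. Reveal these tokens from left to right. By safety, each forms a singleton head at its turn.

(3) Let $v_i$, $i\in T$, have confidence above $\tau$, and let $E$ be the event that $X^j=v_j$ for all $j\in T$ with $j<i$. Under the first condition, a union bound as in Wu et al. (2025) gives
$$p(E,X^i=v_i\mid s)>1-B(1-\tau)\ge1-\tau>p(E,X^i\ne v_i\mid s).$$
Under the second condition, $v_i$ is more than $e^\alpha$ times as probable as any other token, and Lemma 1 keeps it most probable. ∎

**Remark.** The same proof works if ties are broken by an order on position–token pairs. Hence all our upper bounds also cover the tie convention of Zhang et al. (2026). Their threshold $\tau=0.9$ is safe whenever $B\le9$ or $\alpha\le\log9$.

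### A.2 Proof of the criterion

**Theorem 1.** *Let $p$ be any distribution on $\mathcal V^L$.*

1. *If $\rho(p)<\infty$, every head decoder, with output law $p_{\rm dec}$ and confidence gain $\Gamma$, satisfies*
$$\mathcal H(p_{\rm dec})\le\mathcal H(p_{\rm dec},p)\le\mathcal H(p)-(1-\rho(p))\Gamma.$$
*For $N=B$, this applies to $p_{\rm lcr}$, and to $p_{\rm con}$ with any safe threshold, through the head decoder of Lemma 2.*
2. *The inequality $\mathcal H(p_{\rm dec})\le\mathcal H(p)$ holds for all head decoders if and only if $\rho(p)\le1$.*

*Proof.* Let $s_t$ be the state after $t$ steps, and put
$$M_t=\mathbb E_p[f\mid s_t]=-\log p(s_t)+\mathcal H(p(\cdot\mid s_t)).$$
Then $M_0=\mathcal H(p)$, and $M_L$ is the value of $f$ at the output. Let $S_t,R_t,A_t$ be the surprisal, residual entropy and head at step $t$. The chain rule gives
$$M_t-M_{t-1}=(S_t+R_t)(v_t)-\mathbb E_{q_t}[S_t+R_t].$$
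Taking expectations, applying Eq.(1) and summing yields
$$\mathcal H(p_{\rm dec},p)-\mathcal H(p)=-\mathbb E\sum_tq_t(A_t^c)\,D_{A_t}(S_t+R_t). \tag{5}$$
Eq.(1) also gives $\Gamma=\mathbb E\sum_tq_t(A_t^c)D_{A_t}S_t\ge0$. By Eq.(2), $D_A(S+R)\ge(1-\rho)D_AS$. This proves part 1 and the sufficiency in part 2.

If $\rho>1$, there are $s,i,A$ with $D_A(S+R)<0$. Consider a decoder that first reveals the positions of $s$ and then position $i$. If it has reached $s$, it uses the head $A$ at $i$ with probability $\eta$. All its other draws are unrestricted. Its output law is $p_\eta=(1-\eta)p+\eta p_1$, and $p_1$ is supported within the support of $p$. By Eq.(5),
$$\frac d{d\eta}\mathcal H(p_\eta)\Big|_{\eta=0}=\mathcal H(p_1,p)-\mathcal H(p)=-p(s)\,q_{s,i}(A^c)\,D_A(S+R)>0.$$
So entropy increases for small $\eta>0$. ∎

### A.3 Proof for dependent families

**Theorem 2.**

1. *If $\alpha\le1$, then $\rho(p)\le2\alpha\bar\sigma/\Delta$, with the convention $0/0=0$.*
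2. *If $p$ is a Pólya urn with arbitrary positive initial weights, that is, a Dirichlet mixture of i.i.d. sequences, then $\rho(p)=0$.*
3. *If $p$ is a Markov chain on $\{\pm1\}$ with a uniform start and a constant flip probability in $(0,1)$, then $\rho(p)\le1$.*

*Proof.* **Part 1: weak dependence.** Fix $s,i$ and two tokens $u,v$. It suffices to show
$$|R(u)-R(v)|\le2\alpha\bar\sigma. \tag{6}$$
Let $y$ range over assignments to the $n$ other masked positions. If $n=0$ then $R=0$, so assume $n\ge1$. For $t\in[0,1]$, define
$$f_t(y)=(1-t)f(s,u,y)+tf(s,v,y),\qquad g=f_1-f_0,\qquad\mu_t\propto e^{-f_t}.$$
Then $\mathcal H(\mu_0)=R(u)$ and $\mathcal H(\mu_1)=R(v)$. Differentiating $\mathcal H(\mu_t)=\mathbb E_{\mu_t}f_t+\log\sum_ye^{-f_t(y)}$ gives
$$\frac d{dt}\mathcal H(\mu_t)=-\operatorname{Cov}_{\mu_t}(f_t,g). \tag{7}$$

We first bound covariances in one coordinate. Fix all coordinates except $j$. Let $\nu_t$ be the conditional law of coordinate $j$ under $\mu_t$, with expectation $E_j$ and covariance $\operatorname{Cov}_j$. The laws $\nu_0,\nu_1$ are predictions of the model. Since $\operatorname{osc}_jg\le C_{ij}\le1$, Eq.(4) gives $\nu_t\le e^t\nu_0$ and $\nu_t\le e^{1-t}\nu_1$. As a function of coordinate $j$, $f_t$ equals $-(1-t)\log\nu_0-t\log\nu_1$ up to a constant. Therefore
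$$\min_cE_j|f_t-c|\le\kappa_t\bar\sigma,\qquad\kappa_t=(1-t)e^t+te^{1-t}.$$
For every function $F$, it follows that
$$|\operatorname{Cov}_j(f_t,F)|=|E_j[(f_t-c)(F-E_jF)]|\le\kappa_t\bar\sigma\operatorname{osc}_jF. \tag{8}$$

Next we pass to the full covariance. Put $\|F\|=\sum_j\operatorname{osc}_jF$ and $P=\frac1n\sum_jE_j$. Changing a coordinate $l\ne j$ changes the log-odds of $\nu_t$ by at most $C_{jl}$. By Eq.(4),
$$\operatorname{osc}_l(E_jF)\le\operatorname{osc}_lF+\tfrac14C_{jl}\operatorname{osc}_jF,$$
while $\operatorname{osc}_j(E_jF)=0$. Summing over $l$ and averaging over $j$ gives
$$\|PF\|\le\Big(1-\frac{1-\alpha/4}n\Big)\|F\|\le\Big(1-\frac3{4n}\Big)\|F\|.$$
Since $P$ preserves means, $P^mg\to\mathbb E_{\mu_t}g$. Telescoping yields
$$\operatorname{Cov}_{\mu_t}(f_t,g)=\sum_{m\ge0}\mathbb E_{\mu_t}[f_t\,(I-P)P^mg]=\frac1n\sum_{m\ge0}\sum_j\mathbb E_{\mu_t}\operatorname{Cov}_j(f_t,P^mg).$$
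By Eq.(8) and $\|g\|\le\alpha$, its absolute value is at most $\frac43\kappa_t\alpha\bar\sigma$. Finally, $\int_0^1\kappa_t\,dt=2(e-2)<\frac32$, so integrating Eq.(7) proves Eq.(6).

**Part 2: Pólya urns.** Assume $|\mathcal V|\ge2$. In state $s$, let $a_v$ be the initial weight of $v$ plus its number of revealed occurrences, and let $W=\sum_va_v$. By exchangeability, $q_{s,i}(v)=a_v/W$, and the masked tokens form an urn started from $a$.

The weight of any one token is itself a Markov chain. At total weight $W$, its transition operator is
$$(K_W\varphi)(x)=\frac xW\varphi(x+1)+\Big(1-\frac xW\Big)\varphi(x),\qquad0<x<W.$$
If $\varphi$ is smooth and concave on $(0,W+1)$, then
$$(K_W\varphi)''(x)=\frac xW\varphi''(x+1)+\Big(1-\frac xW\Big)\varphi''(x)+\frac2W\big(\varphi'(x+1)-\varphi'(x)\big)\le0.$$
So these operators preserve concavity. The entropy of one draw at total weight $W'$ is the sum over tokens of the concave function $-(x/W')\log(x/W')$ of their weights. By the chain rule, there is thus a concave $\varphi$ on $(0,W+1)$, depending only on $W$ and the number of masked positions, such that
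$$R(v)=\sum_w\varphi(a_w+\mathbf 1[w=v])=\sum_w\varphi(a_w)+\varphi(a_v+1)-\varphi(a_v).$$
This is nonincreasing in $a_v$. Hence $D_AR\ge0$ for every head, and $\rho=0$.

**Part 3: binary chains.** Flip probability $1/2$ gives a product distribution. Otherwise, after negating alternate positions if necessary, $p(x)\propto\exp(J\sum_jx^jx^{j+1})$ with $J>0$. Write $\tanh J=e^{-\beta}$.

Let the nearest revealed tokens on the two sides of $i$ have values $a,b$ and distances $l,m$. If a side has no revealed token, omit its term below. Two positions at distance $l$ agree with probability $(1+e^{-l\beta})/2$, so
$$\Lambda:=\log\frac{q(+1)}{q(-1)}=2a\operatorname{artanh}e^{-l\beta}+2b\operatorname{artanh}e^{-m\beta},$$
$$\frac{d\Lambda}{dJ}=\Big|\frac{d\beta}{dJ}\Big|\Big(\frac{al}{\sinh l\beta}+\frac{bm}{\sinh m\beta}\Big).$$
Both $\operatorname{artanh}e^{-l\beta}$ and $l/\sinh l\beta$ are positive and strictly decreasing in $l$. Thus $\Lambda$ and $d\Lambda/dJ$ have the same sign and vanish together. Differentiating the two conditional partition functions gives
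$$J\frac{d\Lambda}{dJ}=\mathbb E_p[f\mid s,X^i=-1]-\mathbb E_p[f\mid s,X^i=+1]=(S+R)(-1)-(S+R)(+1).$$
Hence $D_A(S+R)\ge0$ for every head, which means $\rho\le1$. ∎

**Remark.** If every marginal is $\pi$, Lemma 1 and Eq.(4) give
$$e^{-\alpha}\sigma(\pi)-\alpha/2\le\sigma(q_{s,i})\le e^\alpha\sigma(\pi)+\alpha/2.$$
For $\sigma(\pi)\ge1$ and $\alpha\le1/5$, Eq.(3) then gives $\bar\sigma/\Delta\le1.85$. So $\rho\le3/4$, as claimed in §4.2.

### A.4 Proof for parallel schedules

For a distribution $\pi$, let $m_n$ be the expected minimum of $-\log\pi(Y)$ over $n$ independent draws $Y\sim\pi$. Define
$$\delta_N(\pi)=\mathcal H(\pi)-\frac1N\sum_{n=1}^Nm_n.$$

**Theorem 3.** *Suppose $\alpha<\infty$, and let $\varepsilon_0=\alpha+(e^\alpha-1)\bar\sigma$. For all $B,N,\tau$,*
$$\mathcal H(p_{\rm con})\le\mathcal H(p_{\rm con},p)\le\mathcal H(p)+L\varepsilon_0.$$
*If every position has marginal $\pi$, then also*
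$$\mathcal H(p_{\rm lcr},p)\le\mathcal H(p)-L\big(e^{-2\alpha}\delta_N(\pi)-2\varepsilon_0\big),\qquad\delta_N(\pi)\ge\frac{N-1}{2N}\sigma(\pi).$$

*Proof.* The support is a product set, so the decoder only visits assignments of positive probability. Let $q^i$ be the prediction at $i$ in the step that commits it. By Lemma 1 and Eq.(4), the output satisfies
$$f(X)=-\sum_i\log p(X^i\mid X^{<i})\le L\alpha-\sum_i\log q^i(X^i). \tag{9}$$
Any two predictions $q,q'$ at position $i$ satisfy $|q-q'|\le(e^\alpha-1)q'$. Choosing $c$ to attain $\sigma(q')$, we get
$$\mathcal H(q)\le\mathcal H(q,q')=\mathcal H(q')+\sum_v(q(v)-q'(v))(-\log q'(v)-c)\le\mathcal H(q')+(e^\alpha-1)\bar\sigma. \tag{10}$$
Averaging over $q'=p(\cdot\mid x^{<i})$ with $x\sim p$ gives
$$\mathcal H(q)\le\mathcal H_p(X^i\mid X^{<i})+(e^\alpha-1)\bar\sigma. \tag{11}$$
By Lemma 2(1) and Eq.(1), $\mathbb E[-\log q^i(X^i)]\le\mathbb E\,\mathcal H(q^i)$. Eq.(9) and Eq.(11) now prove the first claim.

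For the second claim, consider a step with $nk$ masked positions in the block, and split them into $k$ groups of size $n$. The sum of the $k$ committed surprisals is at most the sum of the group minima. Within one group, let $Y_1,\dots,Y_n$ be the proposals and put $Z_j=-\log\pi(Y_j)$. Since $\pi$ is the prediction in the empty state, the surprisal of $Y_j$ is at most $Z_j+\alpha$.

Let $F$ be the distribution function of $-\log\pi$ under $\pi$. Independence, Lemma 1 and the concavity of $y\mapsto1-(1-y)^{n-1}$ give
$$\begin{aligned}\mathbb E[Z_1-\min_jZ_j]&=\int\Pr(Z_1>z)\Big(1-\prod_{j\ge2}\Pr(Z_j>z)\Big)dz\\&\ge\int e^{-\alpha}(1-F)\big(1-(1-e^{-\alpha}F)^{n-1}\big)dz\\&\ge e^{-2\alpha}\int(1-F)\big(1-(1-F)^{n-1}\big)dz=e^{-2\alpha}(\mathcal H(\pi)-m_n).\end{aligned}$$
By Eq.(10), $\mathbb EZ_1\le\mathcal H(\pi)+(e^\alpha-1)\bar\sigma$. Each group minimum therefore has mean at most $\mathcal H(\pi)+\varepsilon_0-e^{-2\alpha}(\mathcal H(\pi)-m_n)$. Sum over groups, over $n=1,\dots,N$ and over blocks. Eq.(9), together with Eq.(11) for $q=\pi$, gives the stated bound.

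Finally, let $Z,Z'$ be independent with distribution function $F$. For $n\ge2$,
$$\mathcal H(\pi)-m_n\ge\mathcal H(\pi)-m_2=\tfrac12\mathbb E|Z-Z'|\ge\tfrac12\sigma(\pi).\qquad∎$$

**Remark.** For i.i.d. data and $N=B$, the second cross-entropy bound is an equality. As $N\to\infty$, $\delta_N(\pi)$ tends to the difference between the Shannon entropy and the min-entropy of $\pi$.

## B Proofs of entropy increase

### B.1 Proof of sharpness

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every $\varepsilon\in(0,1]$ and $B=N\ge2$, there are a vocabulary $\mathcal V$ and a distribution $p$ on $\mathcal V^{2B}$ such that*
$$\rho(p)\le1+\varepsilon,\qquad\alpha\le\varepsilon,\qquad\alpha\bar\sigma\le C\Delta,\qquad\mathcal H(p_{\rm lcr})>\mathcal H(p).$$

*Proof.* **Construction.** Fix a rational $r>1$ with $d=\log r$ small. Let $n\to\infty$ along integers for which $nr$ and $n/r$ are integers. Define two distributions.

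- Under $q_1$, a token $a$ has probability $(1+1/n)/(2n)$, and $n-1$ tokens each have probability $(1-2/n)/(2n)$. Another $nr$ tokens share the remaining mass equally.
- Under $q_2$, a token $b$ has probability $(1-1/n)/(2n)$, and $n-1$ tokens each have probability $(1+2/n)/(2n)$. Another $n/r$ tokens share the remaining mass equally.

For large $n$, we have $q_1(a)>q_2(b)$, and $q_1(u)<q_2(v)$ for every other pair in the supports. Up to $o(1)$, the surprisal under $q_1$ takes the values $\log2n$ and $\log2n+d$ with probability $1/2$ each. Under $q_2$, the values are $\log2n$ and $\log2n-d$. Thus each of
$$\sigma(q_1),\quad\sigma(q_2),\quad\mathcal H(q_1)+\log q_1(a),\quad-\log q_2(b)-\mathcal H(q_2) \tag{12}$$
equals $d/2+o(1)$.

Draw $Y_1\sim q_1$ and $Y_2\sim q_2$ independently. Put $\xi=\mathbf 1[Y_1=a]-\mathbf 1[Y_2=b]$ and $\lambda=(1+\varepsilon/2)d/2$. Given $Y_1,Y_2$, draw a bit $Z$ whose mean $z_\xi\in(0,\frac12)$ solves
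$$h_b(z_\xi)=h_b(1/4)+\lambda\xi.$$
Then $z_\xi=1/4+O(d)$. Place $Y_1,Y_2$ in the first block and $Z$ in the second, and make all other positions constant.

**Entropy increases.** In each block the constants are committed first, so $Z$ is drawn from its true conditional law. The position of $Y_1$ beats that of $Y_2$ exactly when the proposals are $(a,b)$. The losing position is then drawn afresh. With $c_1=q_1(a)$ and $c_2=q_2(b)$, this gives
$$\frac{p_{\rm lcr}}p=1+c_2\mathbf 1[Y_1=a]-c_1\mathbf 1[Y_2=b].$$
By Eq.(12),
$$\mathbb E_p[f\mid Y_1=a]-\mathcal H(p)=\lambda-\tfrac d2+o(1),\qquad\mathbb E_p[f\mid Y_2=b]-\mathcal H(p)=\tfrac d2-\lambda+o(1).$$
Hence $\mathcal H(p_{\rm lcr},p)-\mathcal H(p)=c_1c_2(\varepsilon d/2+o(1))$. On the other hand,
$$\operatorname{KL}(p_{\rm lcr}\|p)\le\operatorname{Var}_p(p_{\rm lcr}/p)\le c_1c_2(c_1+c_2)=o(c_1c_2).$$
Subtracting shows that $\mathcal H(p_{\rm lcr})>\mathcal H(p)$ for large $n$.

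**Bounds on the coefficients.** In any state, revealing $Z$ reweights the law of any set of masked $Y$'s. The weight is bounded above and below by positive absolute constants, and it is constant outside a set of mass $O(1/n)$. Since the surprisals have bounded oscillation, the reweighting changes entropy and $\sigma$ by $O(1/n)$.

At the position of $Y_1$ or $Y_2$, Eq.(3) and Eq.(12) therefore give $D_AS\ge d/2-o(1)$ for every state and proper head. The oscillation of $R$ there is $\lambda$ if $Z$ is masked, and $o(1)$ if $Z$ is revealed. At the position of $Z$, we have $D_AS=\log3+O(d)$, and $R$ has oscillation $o(1)$. Consequently,
$$\rho\le1+\varepsilon/2+o(1),\qquad\Delta\ge d/2-o(1),\qquad\bar\sigma\le1.$$
Finally, $f$ is a sum of single-position terms and one term of size $O(d)$ that involves three positions. So $\alpha=O(d)$, with an absolute constant. Choosing $d$ small and then $n$ large proves all four claims. ∎

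### B.2 Proof of the two-bit threshold

Fix $|\mathcal V|\ge2$ and $N=B$. With $L$ ranging over multiples of $B$, define
$$\Psi_B(h)=\limsup_{L\to\infty}\ \sup_{p:\,\mathcal H(p)\le h}\ \frac{\mathcal H(p_{\rm lcr})}{L\log|\mathcal V|}.$$

**Theorem 5.** *For every $h>0$:*

1. *$\Psi_B(h)\le\Phi(h)$ for every $B$.*
2. *$\lim_{B\to\infty}\Psi_B(h)=\Phi(h)$ if $h\ne\log4$.*
3. *For every $B\ge2$, $\Psi_B(h)>0$ and $\Psi_B(h)\ge1-21e^{-h}$.*

Let $G(\phi)=h_b(\phi)+\phi\log4$ and $g(\phi)=G(\min\{\phi,\frac12\})$. The function $G$ is concave, increases on $[0,\frac12]$, and satisfies $G(\frac12)=G(1)=\log4$. Thus $g$ is nondecreasing and $g\le\min\{G,\log4\}$. The upper bound rests on the following limit on how much a decoder can amplify an event.

**Lemma 3.** *For every $p$, every head decoder and every $E\subseteq\mathcal V^L$,*
$$g(p_{\rm dec}(E))\le\mathcal H(p)+p(E)\log4.$$

*Proof.* We first show that, for any distribution $q$, head $A$ and numbers $\phi_v\in[0,1]$,
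$$g\big(\mathbb E_q[\phi_v\mid A]\big)\le\mathcal H(q)+\mathbb E_q\,g(\phi_v). \tag{13}$$
Put $Q(A)=\mathcal H(q(\cdot\mid A))+\mathbb E_q[g(\phi_v)\mid A]$. Let $\phi'_v=\phi_v$ if $\phi_v\le\frac12$, and $\phi'_v=1$ otherwise. Then $\phi'_v\ge\phi_v$ and $g(\phi_v)=G(\phi'_v)$. Draw $v\sim q(\cdot\mid A)$, followed by a bit with mean $\phi'_v$. The entropy of the pair is at least that of the bit, so
$$Q(A)\ge G\big(\mathbb E_q[\phi'_v\mid A]\big)\ge g\big(\mathbb E_q[\phi_v\mid A]\big).$$
Now enlarge $A$ to a head $A'$ by adding a most probable outside token. Its share $\gamma$ of the mass of $A'$ is at most $\frac12$, so $h_b(\gamma)\ge\gamma\log4$ by concavity. Hence
$$Q(A')\ge h_b(\gamma)+(1-\gamma)Q(A)\ge\min\{\log4,Q(A)\}.$$
Repeating this until the head is the whole support proves Eq.(13).

Let $\phi(s)$ be the largest probability with which a head decoder started at $s$ ends in $E$. We prove by induction on the number of masked positions that
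$$g(\phi(s))\le\mathcal H(p(\cdot\mid s))+p(E\mid s)\log4.$$
If nothing is masked, both sides equal $\mathbf 1[s\in E]\log4$. Otherwise,
$$\phi(s)=\max_{i,A}\ \mathbb E_{v\sim q_{s,i}}[\phi(s,X^i=v)\mid A].$$
Apply Eq.(13) to a maximizing pair, and then use the induction hypothesis and the chain rule. The empty state gives the lemma. ∎

*Proof of Theorem 5.* **Upper bound.** We may assume $h<\log4$. Let $E=\{x:p(x)<e^{-\sqrt L}\}$. Markov's inequality gives $p(E)\le h/\sqrt L$. By Lemmas 2 and 3, $p_{\rm lcr}(E)\le\Phi(h)+o(1)$, uniformly in $p$ and $B$. The complement of $E$ has at most $e^{\sqrt L}$ elements, so
$$\mathcal H(p_{\rm lcr})\le\log2+\sqrt L+p_{\rm lcr}(E)\,L\log|\mathcal V|.$$
This proves part 1.

**Construction.** Name two of the tokens $0$ and $1$. Fix $\phi\in(0,1]$ and a positive integer random variable $K$ such that
$$\gamma_j:=\Pr(K=j\mid K\ge j)<\tfrac12,\qquad\Pr(K>j)=O(j^{-2}).$$
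Let $n=\lceil L^{2/3}\rceil$. For large $L$, define $p$ as follows.

- Block $0$ contains one gate bit, which is $0$ with probability $\phi$, and is otherwise constant. If the gate is $1$, all later blocks consist of ones.
- If the gate is $0$, draw $K$. Block $j\in\{1,\dots,n\}$ consists of zeros if $j<K$, and of ones otherwise.
- The remaining $L-(n+1)B$ tokens are independent and uniform if the gate is $0$ and $K>n$. Otherwise they are all ones.

Since $L\Pr(K>n)\to0$,
$$\mathcal H(p)\le h_b(\phi)+\phi\,\mathcal H(K)+o(1). \tag{14}$$

The decoder samples the gate without bias, because the constants in its block outrank any uncertain proposal. Suppose it enters block $j$ with the gate and blocks $1,\dots,j-1$ all zero. A proposed $0$ has confidence $1-\gamma_j$, and a proposed $1$ has the smaller confidence $\gamma_j$. So the first commitment is $0$ unless all $B$ proposals are $1$, and this commitment determines the block.

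The decoder therefore reaches the uniform tail with probability at least $\phi(1-\sum_j\gamma_j^B)$. In that tail all confidences tie, and ties are broken by position, so the output is uniform. Combining this with Eq.(14),
$$h_b(\phi)+\phi\,\mathcal H(K)<h\quad\Longrightarrow\quad\Psi_B(h)\ge\phi\Big(1-\sum_{j\ge1}\gamma_j^B\Big). \tag{15}$$

**Part 2.** Take $\gamma_j=\min\{\gamma,M/j\}$ with $\gamma<\frac12$ and $M\ge2$. Then $\Pr(K>j)\le\exp(-\sum_{l\le j}\gamma_l)=O(j^{-2})$, and
$$\mathcal H(K)=\sum_j\Pr(K\ge j)\,h_b(\gamma_j)\le\mathbb E[K]\log2.$$
By dominated convergence, $\mathbb E[K]\to1/\gamma$ as $M\to\infty$. We can thus make $\mathcal H(K)$ smaller than any given number above $\log4$.

If $h>\log4$, take $\phi=1$. If $h<\log4$, take any $\phi\in(0,\Phi(h))$. In both cases, suitable $\gamma$ and $M$ satisfy the hypothesis of Eq.(15). Moreover,
$$\sum_j\gamma_j^B\le2^{2-B}\sum_j\gamma_j^2\longrightarrow0\qquad(B\to\infty).$$
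Hence $\liminf_B\Psi_B(h)\ge\phi$, and part 1 completes the proof of part 2.

**Part 3.** Take $\gamma_j=2/(j+m)$ for an integer $m\ge5$. Then
$$\Pr(K>j)=\frac{m(m-1)}{(j+m)(j+m-1)},\qquad\mathbb E[K]=m,\qquad\sum_j\gamma_j^B\le\sum_j\gamma_j^2\le\frac4m.$$
The geometric distribution maximizes entropy at a given mean, so $\mathcal H(K)\le1+\log m$. With $m=5$ and $\phi$ small, Eq.(15) gives $\Psi_B(h)>0$.

For $h\ge3$, take $\phi=1$ and let $m$ be the largest integer below $e^{h-1}$. Then $m\ge7$ and $m\ge0.8\,e^{h-1}$, so $\Psi_B(h)\ge1-4/m\ge1-21e^{-h}$. For $h<3$, the quantity $1-21e^{-h}$ is negative and the bound is trivial. ∎
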